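# How Many Layers Does the Hierarchy Need? Linear Plug-and-Play Dispatch with Ramping and Storage Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For static generation costs, droop control attains the economic dispatch of a microgrid with a single shared signal, the frequency, and with no separation of time scales. We ask how many shared signals are needed once the sources also pay for ramping and for stored energy. We consider a single-bus model with quadratic costs whose time constants span a factor $T$. The controllers are linear and time-invariant, each is designed from its own unit's cost, and they interact through $N$ shared scalar signals. Performance is the worst ratio to the clairvoyant dispatch cost over all loads and all fleets. With ramping costs, the best ratio is asymptotic to $(2\ln T/(\pi^2N))^2$ as $(\ln T)/N\to\infty$. With ramping and storage costs, it equals $T^{1/N}$ up to absolute constants. In both cases, order $\ln T$ signals are necessary and sufficient for a bounded ratio. The lower bounds allow arbitrary linear coupling among the signals and a central coordinator. They are matched by a hierarchy that assigns one signal to each band of time scales.

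## I. Introduction

Microgrids are usually operated by a stack of control layers, each responsible for its own range of time scales. This paper asks whether such a stack is ever forced by economics, and if so, how tall it must be.

*Control Without a Hierarchy:* Dörfler, Simpson-Porco, and Bullo [1] showed that the layers can be merged when costs are static. If source $i$ has cost $\frac12\alpha_iu_i^2$, the droop coefficient $D_i=\beta/\alpha_i$ yields the optimal dispatch whenever that dispatch is strictly feasible. One further averaged signal restores the frequency. The design is plug-and-play, since no unit needs to know which other units are connected. Later work developed broadcast [2] and communication-free [3] variants for the same static objective. Ramping is listed in [1] as a direction for future work.

*Dynamic Costs and Time Scales:* Once ramping and stored energy are costly, the cheapest source depends on how fast the load varies. Time-scale separation is a standard tool for stability analysis [4], and decompositions of a dispatch problem into a fast and a slow part are studied in [5], [6]. The distributed algorithm of [7] uses consensus variables for each slot of a planning horizon. Dynamic virtual power plants [8] divide the load by low-, band-, and high-pass filters fitted to the devices present. Competitive control [9] gives the best causal controller relative to a clairvoyant one, for a known plant.

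*Design with Local Information:* Dynamic droop laws and local stability certificates appear in [10], [11]. The cost of designing controllers from partial model information is studied in [12], [13]. Counting the signals that a static allocation mechanism needs goes back to [14]. To our knowledge, none of this work bounds from below the number of signals or layers needed for dynamic dispatch.

*Contributions and Contents:* In Section II we define linear plug-and-play rules with $N$ shared signals, called *prices*, on a single bus with quadratic costs. We then state the trade-off between $N$, the spread $T$ of time constants, and the cost. For ramping costs it is sharp in the leading constant. For ramping and storage costs it is sharp up to absolute factors.

Section III proves the lower bounds. With $N$ prices, the load share of a technology is a rational function of degree at most $N$ in the fleet composition. Efficiency forces one of its poles to stay near a target that moves with the frequency. Causality limits how long any pole can do so.

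Section IV constructs a hierarchy that matches these bounds. We also show that its load response is stable on every connected, lossless, linearized network, and that its cost tends to the single-bus cost as the lines become stiff. Section V concludes.

### Preliminaries and Notation

*Transfer functions:* Let $\mathrm j=\sqrt{-1}$, let $\mathbb C_+$ be the open right half-plane, and let $H^\infty$ denote the bounded analytic functions on $\mathbb C_+$. Boundary values at $s=\mathrm j\nu$ are nontangential limits, which exist almost everywhere. A function is *real* if it is real on the positive axis.

*Polynomials:* We use the Hermite–Biehler theorem in the following form. Suppose $A,B$ are real polynomials, $\deg B<\deg A$, and all zeros of $A+\mathrm jB$ lie in the open lower half-plane. Then the zeros of $A$ are real and simple, and $B/A'$ has the same sign at all of them.

*The slit half-plane:* Fix $0<a<b$ and $T=b/a$. Let $\mathrm{sn},\mathrm{cd},K,K'$ be the Jacobi functions and complete elliptic integrals of modulus $1/T$. Put $\mu=\mu(T)=\pi K/K'$. The classical bounds on the Grötzsch modulus [15] read

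$$\frac{2}{\pi^2}\ln T<\frac1{\mu}<\frac2{\pi^2}\ln 4T. \tag{1}$$

We use the parametrization [16]

$$s=a\,\mathrm{cd}\,y,\qquad W=T^{-1}\mathrm{sn}\,y,\qquad g=e^{-\pi y/K'}, \tag{2}$$

for which $W^2=(a^2-s^2)/(b^2-s^2)$. The map $y\mapsto s$ takes the strip $|\mathrm{Re}\,y|\le K$ onto $\overline{\mathbb C}_+\cup\{\infty\}$ and identifies exactly the points $\pm y+2\mathrm jK'\mathbb Z$.

On $0<\mathrm{Re}\,y<K$ we have $\mathrm{Re}\,W>0$, and $s\mapsto g$ maps $\mathbb C_+\setminus[a,b]$ conformally onto the annulus $e^{-\mu}<|g|<1$. The inner circle corresponds to the imaginary $s$-axis, where $W\in[1/T,1]$. The unit circle corresponds to the two sides of the slit $[a,b]$. Along it, $W$ runs once through the extended imaginary axis, and $(1-W)/(1+W)$ has winding number one.

## II. Microgrids with Dynamic Costs and their Control Architectures

### A. Modeling Assumptions

A *fleet* is a finite set of sources $i=1,\dots,n$. Let $u_i(t)$ be the deviation of injection $i$ from its setpoint, and let $d(t)$ be the deviation of the total load. Except in Section IV-C, all sources sit on one bus. They therefore see a common frequency deviation $\omega$, and $\sum_iu_i=d$. We impose no generation limits.

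### B. Dynamic Economic Dispatch

The operating cost is

$$J(u)=\sum_i\frac1{2\pi}\int_{\mathbb R}\alpha_i(\nu)\,|\hat u_i(\nu)|^2\,d\nu .$$

Constant weights give the costs of [1]. We study two *catalogs* of weights, with $c>0$ and corner frequencies $\sigma,\sigma'\in[a,b]$:

$$\mathcal C_1:\ \alpha=c(\nu^2+\sigma^2),\qquad \mathcal C_2:\ \alpha=c\,\nu^{-2}(\nu^2+\sigma^2)(\nu^2+\sigma'^2).$$

A unit in $\mathcal C_1$ pays $c\int(\dot u^2+\sigma^2u^2)\,dt$ for ramping and power. A unit in $\mathcal C_2$ also pays for the square of its energy deviation $\int u\,dt$. The choice $\sigma=\sigma'=a$ describes a sluggish generator, and $\sigma=\sigma'=b$ describes a fast store with little capacity. The ratio $T=b/a$ is the *spread of time scales*.

A clairvoyant operator minimizes $J$ frequency by frequency and pays

$$J^*(d)=\frac1{2\pi}\int\Big(\sum_i\alpha_i^{-1}\Big)^{-1}|\hat d|^2\,d\nu .$$

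If $u_i=m_i(s)d$, then the supremum of $J/J^*$ over loads with $0<J^*<\infty$ is the essential supremum over $\nu$ of

$$\|m\|_\nu^2=\sum_i\alpha_i(\nu)|m_i(\mathrm j\nu)|^2\cdot\sum_i\alpha_i(\nu)^{-1}. \tag{3}$$

Multiplying all weights by a common positive function of $\nu$ does not change (3).

### C. Plug-and-Play Control with Several Prices

**Definition 1 (Rule with $N$ Prices).** A *rule* assigns to each weight $\alpha$ in the catalog an $N\times N$ matrix $D_\alpha(s)$ of real meromorphic functions on $\mathbb C_+$. It also specifies one such matrix $D_0$, the *coordinator*, whose first row is zero. A fleet operates according to

$$y_i=D_{\alpha_i}\lambda,\qquad u_i=y_{i,1},\qquad D_0\lambda+\sum_iy_i=e_1d, \tag{4}$$

where $e_1$ is the first unit vector. We require that, for every fleet, $\det(D_0+\sum_iD_{\alpha_i})\not\equiv0$ and the *shares* $m_i=u_i/d$ lie in $H^\infty$. The *ratio* of the rule is the supremum of $J/J^*$ over all fleets and loads. The infimum of the ratio over all rules for $\mathcal C_\ell$ is denoted $\rho_\ell(N,T)$.

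The first price is $\lambda_1=-\omega$, and the first row of (4) is the power balance. Each further row determines one broadcast signal from a sum of locally computed terms. For example, $y_{i,2}=x_i-\lambda_2$ makes $\lambda_2$ the average of the local variables $x_i$.

Dynamic droop, virtual inertia, and decentralized integral control have $N=1$. The centralized averaging controller of [1] has $N=2$. So does its distributed averaging controller under uniform all-to-all averaging, provided the gains are chosen from local costs. For static costs, the droop rule of [1] has ratio one with $N=1$.

### D. The Cost of Merging Layers

**Theorem II.1 (Prices versus Time Scales).** Consider the single-bus model and the linear rules of Definition 1. There is an absolute constant $C$ such that the following hold for all $N\ge1$ and $T>1$, with $\Delta=(\ln T)/N$.

(i) ***Ramping costs:***
$$\frac{2\Delta}{\pi^2}\ \le\ \coth(N\mu)\ \le\ \sqrt{\rho_1(N,T)}\ \le\ \frac{2\Delta}{\pi^2}+C\big(1+\sqrt\Delta\big).$$

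(ii) ***Ramping and storage costs:***
$$C^{-1}\,T^{1/N}\ \le\ \rho_2(N,T)\ \le\ C\,T^{1/N}.$$

In particular, either ratio stays bounded if and only if $(\ln T)/N$ stays bounded.

The proof occupies Sections III and IV.

## III. Limitations of Control with Few Prices

Throughout this section we fix a rule for $\mathcal C_\ell$ with finite ratio $\rho$, and we set

$$S=\sqrt{\rho-1},\qquad w(\nu)=\Big(\frac{\nu^2+a^2}{\nu^2+b^2}\Big)^{\ell/2}.$$

### A. Dependence on the Fleet Composition

Two technologies suffice. Both have $c=1$. Type 1 has all corners at $a$ and type 2 has all corners at $b$, so the quotient of their weights is $w^2$.

Connect $nt$ units of type 1 and $n$ units of type 2, and let $M$ be the total share of type 1. Then (3) equals

$$\Big(\frac{w^2}{t}|M|^2+|1-M|^2\Big)\Big(1+\frac t{w^2}\Big)=1+\frac{|(t+w^2)M-t|^2}{t\,w^2}.$$

Hence, at almost every frequency,

$$|(t+w^2)M-t|\le S\,w\sqrt t . \tag{5}$$

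In particular $|M|\le1+S/2$.

The first lemma shows that a rational function of $t$ can satisfy (5) only if it has poles near $-w^2$. It is a Bernstein-type inequality, and its proof uses the interpolation method of Duffin and Schaeffer; see [17], [18].

**Lemma III.1 (Efficiency Requires a Nearby Pole).** Fix $w>0$. Let $M$ be a complex rational function satisfying (5) for all $t>0$. Write its poles, with multiplicity, as $-z_1^2,\dots,-z_r^2$ with $z_k\in\mathbb C_+$. Then

$$\sum_{k}\ln\Big|\frac{z_k+w}{z_k-w}\Big|\ \ge\ \operatorname{artanh}\frac1{\sqrt\rho}. \tag{6}$$

*Proof.* Write $M=p/q$ with $q(t)=\prod_k(t+z_k^2)$. Letting $t\to0$ in (5) gives $p(0)=0$. Thus

$$R(x)=\frac{(x^2+w^2)\,p(x^2)-x^2q(x^2)}{wx}$$

is an odd polynomial. It satisfies $|R(x)|\le S|q(x^2)|$ on $\mathbb R$, so its degree is less than $2r$. Moreover,

$$|R(\mathrm jw)|=\prod_k|z_k-w|\,|z_k+w| .$$

This rules out $r=0$.

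Let $Q(x)=\prod_k(x+\mathrm jz_k)(x+\mathrm j\bar z_k)$. Then $|Q(x)|=|q(x^2)|$ on $\mathbb R$. Also $Q=A+\mathrm jB$, where $A$ is real and even of degree $2r$, and $B$ is real and odd. By the Hermite–Biehler theorem, $A$ has simple real zeros $\pm x_1,\dots,\pm x_r$, and the numbers $B(x_k)/A'(x_k)$ have one sign. At these zeros, $|R|\le S|B|$. Partial fractions give

$$\frac{R(x)}{A(x)}=\sum_k\frac{R(x_k)}{A'(x_k)}\,\frac{2x}{x^2-x_k^2},$$

and the same formula holds with $B$ in place of $R$. At $x=\mathrm jw$, all the factors $2x/(x^2-x_k^2)$ have the same argument. Therefore

$$|R(\mathrm jw)|\le S|B(\mathrm jw)|=\frac S2\,|Q(\mathrm jw)-Q(-\mathrm jw)|=\frac S2\Big(\prod_k|z_k+w|^2-\prod_k|z_k-w|^2\Big).$$

Let $\eta$ be the left side of (6). If $\eta=\infty$, there is nothing to prove. Otherwise the last inequality says $S\sinh\eta\ge1$, which is (6). ∎

The second lemma shows that these poles depend causally on $s$.

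**Lemma III.2 (Causal Poles).** There are an integer $r\le N$ and, for each $s\in\mathbb C_+$, a multiset $\{z_1(s),\dots,z_r(s)\}\subset\mathbb C_+$ with the following properties.

(i) ***Analyticity:*** With $\zeta_k=(z_k-1)/(z_k+1)$, the coefficients of $\prod_k(\zeta-\zeta_k(s))$ are real functions in $H^\infty$.

(ii) ***Tracking:*** For almost every $\nu$, the multiset has a nontangential limit in $\overline{\mathbb C}_+\cup\{\infty\}$. This limit satisfies (6) with $w=w(\nu)$, where a point at infinity contributes zero.

*Proof.* We first remove the coordinator. Let $D_1,D_2$ be the matrices of the two types, and let $\epsilon=1/n$. By (4), the share of type 1 is

$$M_n(t,s)=t\,e_1^{\mathsf T}D_1\,(\epsilon D_0+tD_1+D_2)^{-1}e_1 .$$

By Cramer's rule this is a quotient of polynomials in $(t,\epsilon)$. Both have degree at most $N$ in $t$, with coefficients in the field $\mathbb F$ of real meromorphic functions. Let $q(t,s)$ be the coefficient of the lowest power of $\epsilon$ present in the denominator. Let $p(t,s)$ be the coefficient of the same power in the numerator.

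Call a rational $t>0$ *regular* if $q(t,\cdot)\not\equiv0$. All but finitely many are regular. Fix a regular $t$ and let $n\to\infty$ with $nt$ an integer. The functions $M_n(t,\cdot)$ are bounded by $1+S/2$ on $\mathbb C_+$. For $s$ outside a discrete set, this bound forces the lower powers of $\epsilon$ in the numerator to vanish, so $M_n\to M:=p/q$.

By Vitali's theorem, $M(t,\cdot)\in H^\infty$ and the convergence holds throughout $\mathbb C_+$. The boundary values then converge weak-\*. Since (5) defines a weak-\* closed set, $M(t,\cdot)$ satisfies (5) almost everywhere.

*(i)* Cancel the common factors of $p$ and $q$ in $\mathbb F[t]$, and make $q$ monic, of degree $r\le N$. Let $E$ be the discrete set consisting of the poles of the coefficients and the zeros of the resultant. For $s\notin E$, the polynomials $p(\cdot,s)$ and $q(\cdot,s)$ are coprime. By continuity, $|p|\le(1+S/2)|q|$ for all $t\ge0$. So $q(\cdot,s)$ has no root in $[0,\infty)$, and

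$$q(t,s)=\prod_k\big(t+z_k(s)^2\big),\qquad z_k(s)\in\mathbb C_+ .$$

The coefficients of $\Phi(\zeta,s)=\prod_k(\zeta-\zeta_k(s))$ are bounded, real, and analytic off $E$. They therefore extend across $E$, and the roots stay in the closed unit disc.

Let $|\zeta_0|=1$. Then $\Phi(\zeta_0,\cdot)$ is a limit of the zero-free functions $\Phi(\zeta,\cdot)$ with $|\zeta|>1$, and it is not identically zero. By Hurwitz's theorem it has no zero. Thus $z_k(s)\in\mathbb C_+$ on $E$ as well.

*(ii)* For almost every $\nu$, the coefficients of $\Phi$ and the countably many functions $M(t,\cdot)$ with $t$ regular all have limits at $\mathrm j\nu$, and (5) holds. Rescale $p$ and $q$ by $\prod_k(1-\zeta_k)^2$, so that

$$q=\prod_k\big((1-\zeta_k)^2t+(1+\zeta_k)^2\big).$$

As $s\to\mathrm j\nu$, this tends to a nonzero polynomial. The polynomial $p=Mq$ converges at infinitely many $t$, hence coefficientwise.

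The limiting quotient satisfies (5) for all $t>0$, so it has no pole in $[0,\infty)$. Its poles are thus among those points $-z_k(\mathrm j\nu)^2$ for which $z_k(\mathrm j\nu)\in\mathbb C_+$. Lemma III.1 gives (6) for these poles. The remaining terms of the sum are nonnegative. ∎

By (i) and the residue formula, $\sum_k\Psi(z_k(s),s)$ and $\prod_k\Psi(z_k(s),s)$ are analytic whenever $\Psi$ is. This holds even where the individual $z_k$ branch.

### B. Ramping Costs

For $\mathcal C_1$, the target $w$ is the boundary value of the function $W$ in (2). The argument below follows the idea of Gonchar's lower bound for Zolotarev's problem [19]. The difference is that the poles now move with $s$.

**Theorem III.3 (Lower Bound with Ramping).** Every rule for $\mathcal C_1$ with $N$ prices has ratio $\rho\ge\coth^2(N\mu)$.

*Proof.* Consider

$$G=\prod_{k=1}^r\frac{z_k(s)-W}{z_k(s)+W}$$

as a function of $g$ on the annulus $e^{-\mu}<|g|<1$. It is analytic there, because $z_k$ and $W$ lie in $\mathbb C_+$.

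On the unit circle, $s\in[a,b]$, the multiset $\{z_k\}$ is invariant under conjugation, and $W$ is imaginary or infinite. So $G$ extends analytically across this circle, and $|G|=1$ on it.

Replace each $z_k$ by $(1-\tau)z_k+\tau$, for $\tau\in[0,1]$. On the unit circle, this deforms $G$ through nonvanishing functions into $((1-W)/(1+W))^r$. Hence $G$ has winding number $r$ there.

Let $I(x)$ be the mean of $\ln|G|$ over $|g|=e^{-x}$. By Jensen's formula, $-I'(x)$ is the winding number of $G$ on that circle whenever the circle contains no zero. This number equals $r$ minus the number of zeros between the two circles. Since $I(0)=0$, we obtain $I(x)\ge-rx$ for $0<x<\mu$.

Near the inner circle we have $|\arg W|\le\pi/4$, so $G$ is bounded there. Radial approach to that circle is nontangential in $s$. The reverse Fatou lemma and Lemma III.2(ii) now give

$$-N\mu\ \le\ \limsup_{x\uparrow\mu}I(x)\ \le\ -\operatorname{artanh}\rho^{-1/2}.$$

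This is the claim. ∎

### C. Ramping and Storage Costs

For $\mathcal C_2$, the target grows like $\nu^2$ across $[a,b]$. A causal pole confined to $\mathbb C_+$ cannot sustain that rate of growth. We make this precise with Bode's phase-area relation [20].

**Theorem III.4 (Lower Bound with Ramping and Storage).** Every rule for $\mathcal C_2$ with $N$ prices has ratio

$$\rho\ \ge\ \tfrac1{16}\,e^{-\pi(1+\sqrt2)}\;T^{1/N}.$$

*Proof.* Put $\xi_k(s)=2\log(s/b)-\log z_k(s)$, with principal logarithms. For $\nu>0$, put $x_k(\nu)=\mathrm{Re}\,\xi_k(\mathrm j\nu)\in[-\infty,\infty]$.

*Step 1: the poles must cover the band.* For $z\in\mathbb C_+$,

$$\tanh\ln\Big|\frac{z+w}{z-w}\Big|=\frac{2w\,\mathrm{Re}\,z}{|z|^2+w^2}\le2\min\Big\{\frac{|z|}w,\frac w{|z|}\Big\}.$$

For $\nu\in[a,b]$, the number $w(\nu)$ is within a factor two of $\nu^2/b^2$. Since $\tanh$ is subadditive on $[0,\infty]$, (6) gives $4\sum_ke^{-|x_k|}\ge\rho^{-1/2}$. With $X=\ln(4\sqrt\rho)$ and $f(x)=\min\{1,e^{X-|x|}\}$, it follows that

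$$\sum_kf(x_k(\nu))\ge1\qquad\text{for almost every }\nu\in[a,b]. \tag{7}$$

*Step 2: no pole can linger.* For $c\in\mathbb R$, let

$$F(s)=\sum_k\tanh\frac{\xi_k(s)-c}4 .$$

Since $|\mathrm{Im}\,\xi_k|<3\pi/2$, the function $F$ is bounded. It is also real and analytic. Recall that

$$\tanh\frac{x+\mathrm jy}{4}=\frac{\sinh(x/2)+\mathrm j\sin(y/2)}{\cosh(x/2)+\cos(y/2)} .$$

For $s>0$ we have $|\mathrm{Im}\,\xi_k|<\pi/2$, so $|F(s)|\le N$. For $s=\mathrm j\nu$ with $\nu>0$ we have $\mathrm{Im}\,\xi_k\in[\pi/2,3\pi/2]$, so

$$\mathrm{Im}\,F(\mathrm j\nu)\ge\pi\sum_k\psi(x_k-c),\qquad\psi(x)=\frac1{\pi\,(1+\sqrt2\cosh(x/2))}.$$

Terms with $x_k=\pm\infty$ contribute zero to both sides. The function $\psi$ is an even probability density.

For $0<s_1<s_2$, the Schwarz integral formula gives

$$F(s_2)-F(s_1)=\frac2\pi\int_0^\infty\Big(\frac{\nu}{\nu^2+s_1^2}-\frac\nu{\nu^2+s_2^2}\Big)\mathrm{Im}\,F(\mathrm j\nu)\,d\nu .$$

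Let $s_1\to0$ and $s_2\to\infty$. By monotone convergence,

$$\int_0^\infty\sum_k\psi(x_k(\nu)-c)\,\frac{d\nu}\nu\ \le\ N\qquad\text{for every }c\in\mathbb R. \tag{8}$$

*Step 3: comparison.* Let $\kappa=1/(2\psi(0))=\pi(1+\sqrt2)/2$. Let $\chi$ be Lebesgue measure on $[-X,X]$ plus an atom of mass $\kappa$ at each endpoint. We claim that $\psi*\chi\ge f$.

Let $\Pi(x)=\int_x^\infty\psi$. Because $\psi$ is log-concave, $\Pi/\psi$ is nonincreasing. Hence $\Pi\le\kappa\psi$ on $[0,\infty)$. For $|x|\le X$ this gives

$$(\psi*\chi)(x)=1+\sum_\pm\big(\kappa\psi(X\pm x)-\Pi(X\pm x)\big)\ge1 .$$

For $|x|>X$, the bound $|(\ln\psi)'|\le1/2$ gives $(\psi*\chi)(x)\ge e^{-(|x|-X)/2}\ge f(x)$. This proves the claim.

Now integrate (8) against $\chi(dc)$ and use (7). The result is

$$\ln T\le N(2X+2\kappa)=N\big(\ln(16\rho)+\pi(1+\sqrt2)\big),$$

which is the stated bound. ∎

## IV. Hierarchical Control Strategies

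We first design one layer for one band of time scales, and then stack $N$ layers.

### A. A Single Layer

Each unit uses a droop gain $Z_\alpha(s)$ that approximates its weight in relative error. Approximation of a weight by an analytic function in this sense goes back to Helson and Szegő [21]. The elliptic constant below was suggested by the half-chain spectrum of coupled oscillators in [22].

**Lemma IV.1 (Droop for One Band).** Let $C_1(T)=\coth\mu(T)$ and $C_2(T)=(T+1)/(2\sqrt T)$. To each $\alpha\in\mathcal C_\ell$ one can assign a real $Z_\alpha\in H^\infty$ with $\inf_{\mathbb C_+}\mathrm{Re}\,Z_\alpha>0$, such that for every fleet the shares

$$m_i=Z_{\alpha_i}^{-1}\Big/\sum_{i'}Z_{\alpha_{i'}}^{-1}$$

lie in $H^\infty$ and satisfy $\|m\|_\nu\le C_\ell(T)$ for all $\nu\neq0$.

*Proof.* Each factor $\nu^2+\sigma^2$ is a convex combination of $\nu^2+a^2$ and $\nu^2+b^2$. After removing a common factor, every weight therefore has the form

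$$\alpha=c_+w+c_0+c_-w^{-1}$$

with nonnegative coefficients. We construct real $Z_\pm\in H^\infty$ such that

$$|Z_\pm-w^{\pm1}|\le\varepsilon\,w^{\pm1}\ \text{ on the imaginary axis},\qquad(1-\varepsilon^2)^{-1/2}=C_\ell(T). \tag{9}$$

For $\ell=2$, take

$$Z_+=\frac{2a}{a+b}\,\frac{s+a}{s+b},\qquad Z_-=\frac{2b}{a+b}\,\frac{s+b}{s+a},\qquad\varepsilon=\frac{b-a}{b+a}.$$

On the axis, $Z_+/w-1=\varepsilon(a+s)/(a-s)$ has modulus $\varepsilon$. Exchanging $a$ and $b$ gives the claim for $Z_-$.

For $\ell=1$, use (2) and let

$$Z=T^{-1}\,\mathrm{sn}(y)\coth\frac{\pi y}{2K'}=W\,\frac{1+g}{1-g}.$$

On $|\mathrm{Re}\,y|<2K$, the zeros and poles of the two factors cancel exactly. The product is even and has period $2\mathrm jK'$. So $Z$ is a real, analytic, zero-free function of $s$ on $\overline{\mathbb C}_+\cup\{\infty\}$.

On the axis, $|g|=e^{-\mu}$. Both $Z/w$ and $w/Z$ then lie on the circle with center $\coth\mu$ and radius $1/\sinh\mu$. Thus $Z_\pm=Z^{\pm1}\tanh\mu$ satisfies (9) with $\varepsilon=1/\cosh\mu$.

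Set $Z_\alpha=c_+Z_++c_0+c_-Z_-$. Then $|Z_\alpha-\alpha|\le\varepsilon\alpha$ on the axis. So $\mathrm{Re}\,Z_\alpha$ has a positive lower bound there, and hence on $\mathbb C_+$. The same is true of $Z_\alpha^{-1}$, and therefore $m_i\in H^\infty$.

Fix $\nu$ and let $v_i=\alpha_i/Z_{\alpha_i}$. The inequality $|1-v_i|\le\varepsilon|v_i|$ reads

$$1+(1-\varepsilon^2)|v_i|^2\le2\,\mathrm{Re}\,v_i .$$

Let $\langle\cdot\rangle$ denote the average with weights proportional to $1/\alpha_i$. Averaging and applying the AM–GM inequality gives $(1-\varepsilon^2)\langle|v|^2\rangle\le|\langle v\rangle|^2$. Finally, $\|m\|_\nu^2=\langle|v|^2\rangle/|\langle v\rangle|^2$. ∎

Together with Theorem III.3, this shows that the bound $\coth^2(N\mu)$ is attained for $N=1$.

### B. Stacking the Layers

As in [8], we split the load by filters that sum to one. Here the filters belong to the layers rather than to the devices, and they do not depend on the fleet.

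*Bands:* Divide $[\ln a,\ln b]$ into intervals $I_1,\dots,I_N$ of length $\Delta$, ordered from fast to slow. Extend $I_1$ to $+\infty$ and $I_N$ to $-\infty$ to obtain a partition $I_1',\dots,I_N'$ of $\mathbb R$. For an overlap parameter $h\ge1$, the *design band* of layer $k$ is

$$[a_k,b_k]=\exp\big(I_k+[-h,h]\big).$$

*Filters:* With $\varphi(x)=(2\pi h)^{-1/2}e^{-x^2/(2h)}$, define

$$H_k(s)=\int_{I_k'}\varphi(\log s-x)\,dx .$$

Since $|\varphi(x+\mathrm jy)|=e^{y^2/(2h)}\varphi(x)$, each $H_k$ is a real function in $H^\infty$. The filters sum to one for $s>0$, and hence on all of $\mathbb C_+$.

*Local gains:* For layer $k$, unit $i$ clips each factor $\nu^2+\sigma^2$ of its weight to the design band:

- if $\sigma<a_k$, the factor becomes $\nu^2+a_k^2$;
- if $\sigma>b_k$, it becomes $(\sigma/b_k)^2(\nu^2+b_k^2)$;
- otherwise it is unchanged.

Call the clipped weight $\alpha_{i,k}$. Let $Z_{i,k}$ be its gain from Lemma IV.1, applied on $[a_k,b_k]$.

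*The hierarchical rule:* Take $D_0=0$ and

$$u_i=\sum_{k=1}^NZ_{i,k}^{-1}\lambda_k,\qquad y_{i,k}=Z_{i,k}^{-1}\lambda_k-H_ku_i\quad(k\ge2). \tag{10}$$

**Theorem IV.2 (Performance of the Hierarchy).** Equations (10) define a rule for $\mathcal C_\ell$ with $N$ prices. Its ratio satisfies

$$\sqrt\rho\ \le\ C_\ell\big(e^{\Delta+2h}\big)\;e^{\pi^2/(8h)}\int_{\mathbb R}\varphi(x)\big(1+e^{|x|-h}\big)^\ell dx . \tag{11}$$

*Proof.* Sum (10) over the fleet and use $\sum_iu_i=d$. For $k\ge2$ this gives

$$\Big(\sum_iZ_{i,k}^{-1}\Big)\lambda_k=H_kd . \tag{12}$$

Since $\sum_kH_k=1$, (12) also holds for $k=1$. The prices are therefore uniquely determined. The shares are $m=\sum_kH_km^{(k)}\in H^\infty$, where $m^{(k)}$ denotes the shares of Lemma IV.1 for layer $k$.

Fix $\nu>0$ and $x\in I_k'$. Clipping at $a_k$ multiplies a factor by a number between $1$ and $1+a_k^2/\nu^2$. It occurs only for $k<N$, and then $\ln a_k\le x-h$. Clipping at $b_k$ multiplies a factor by a number between $1$ and $1+\nu^2/b_k^2$. It occurs only for $k>1$, and then $\ln b_k\ge x+h$. Hence

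$$\alpha_i\le\alpha_{i,k}\le\big(1+e^{|\ln\nu-x|-h}\big)^{2\ell}\alpha_i .$$

By (3) and Lemma IV.1,

$$\|m^{(k)}\|_\nu\le C_\ell\big(e^{\Delta+2h}\big)\big(1+e^{|\ln\nu-x|-h}\big)^{\ell}\qquad\text{for every }x\in I_k'.$$

The triangle inequality for the norm (3) gives

$$\|m\|_\nu\le e^{\pi^2/(8h)}\sum_k\int_{I_k'}\varphi(\ln\nu-x)\,\|m^{(k)}\|_\nu\,dx .$$

Combining the last two bounds yields (11). Negative frequencies follow by symmetry. ∎

*Proof of Theorem II.1.* The lower bounds follow from Theorems III.3 and III.4, together with $\coth x\ge1/x$ and (1).

For the upper bound in (i), use $\coth x\le1+1/x$, the bound (1), and $\int\varphi(x)e^{|x|}dx\le2e^{h/2}$. Then (11) becomes

$$\sqrt\rho\le\Big(1+\frac2{\pi^2}(\Delta+2h+\ln4)\Big)\,e^{\pi^2/(8h)}\big(1+2e^{-h/2}\big)=\frac{2\Delta}{\pi^2}+O\Big(h+\frac\Delta h\Big).$$

Take $h=1+\sqrt\Delta$. For the upper bound in (ii), take $h=1$ and use $C_2(e^{\Delta+2})^2\le e^2\,T^{1/N}$. ∎

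**Remark 1 (Causality Alone Is Cheap).** For $N\ge\ln T$, the hierarchy produces causal shares whose ratio is at most an absolute constant. An operator who knows the fleet could realize the same shares with one price, by setting $D_i=m_i$. The growth in Theorem II.1 is thus the cost of using few prices without retuning when the fleet changes. □

**Remark 2 (Orders of Magnitude).** Time constants from ten milliseconds to about three hours give $T=10^6$ and $\mu\approx0.3246$. With ramping costs alone, Theorem III.3 forces a ratio above $10.1$ for one price, $3.0$ for two prices, and $1.7$ for three. The absolute constants in Theorem II.1 have not been optimized. □

### C. Implementation in a Network

Consider a connected lossless network, linearized at an operating point with all line angles below $\pi/2$. Eliminating the load buses gives

$$u=\gamma L\theta+\tilde d,\qquad\mathbf 1^{\mathsf T}\tilde d=d . \tag{13}$$

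Here $L$ is the Laplacian of a connected graph, $\tilde d$ is the load as seen from the sources, and $\gamma>0$ scales the line susceptances. Each unit runs (10) with its own measured frequency, that is, with $\lambda_1$ replaced by $-\dot\theta_i$.

**Theorem IV.3 (Stability and the Stiff Limit).** Fix a fleet and a network (13). For every $\gamma>0$, the transfer matrix from $\tilde d$ to $u$ lies in $H^\infty$. If $J^*(\tilde d_i)<\infty$ for all $i$, then $J(u)$ tends to the single-bus cost $J(md)$ as $\gamma\to\infty$.

*Proof.* We have $\sum_iu_i=d$ for every $\gamma$. So (12) still holds for $k\ge2$, and the prices $\lambda_2,\dots,\lambda_N$ equal their single-bus values.

Let $\omega$ be the single-bus frequency, and put

$$Z=\mathrm{diag}(Z_{i,1}),\qquad e=u-md,\qquad v=\tilde d-md .$$

Then $s\theta=\omega\mathbf 1-Ze$, and (13) becomes

$$se+\gamma LZe=sv . \tag{14}$$

The vector $v$ is orthogonal to $\mathbf 1$, and so is every solution $e$ of (14). Multiplying by $e^*L^\dagger$ gives

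$$s\,e^*L^\dagger e+\gamma\,e^*Ze=s\,e^*L^\dagger v .$$

Take real parts for $\mathrm{Re}\,s\ge0$, $s\ne0$. Since $\mathrm{Re}\,Z_{i,1}$ has a positive lower bound, we get $|e|\le c\,|s|\,|v|/\gamma$, with $c$ independent of $s$ and $\gamma$. In particular, (14) is uniquely solvable. Substituting this bound into (14) gives $|e|\le(1+c\|LZ\|_\infty)|v|$, which proves the first claim.

For a fixed fleet, each $\alpha_i$ is bounded by a constant multiple of $(\sum_{i'}\alpha_{i'}^{-1})^{-1}$. The two bounds on $e$ and dominated convergence then give $J(e)\to0$. Since $\sqrt J$ is a norm, $J(u)\to J(md)$. ∎

**Remark 3 (Relation to the Conventional Layers).** In (10) the grid frequency carries the fastest band, as it does in primary control. For $N\ge2$ we have $H_1(0)=0$, so by (12) the load has zero static gain to the frequency. Frequency restoration thus comes out of a design that only aimed at low cost. Each slower price is the equilibrium of an integrator of $\sum_iy_{i,k}$, as in [1], [2], in the idealization that this integrator is infinitely fast. □

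## V. Conclusions

We determined how the cost of linear plug-and-play dispatch on a single bus depends on the number of shared signals. Static costs need only one. Quadratic ramping and storage costs need a number proportional to the logarithm of the spread of time scales, if the ratio is to stay bounded. Assigning one signal to each band of time scales is asymptotically optimal for ramping costs. With storage costs, it is optimal up to a constant factor.

The lower bounds concern linear time-invariant controllers and the worst case over fleets of arbitrary size. They do not cover controllers that identify the fleet and retune, or controllers tailored to a particular sparse communication graph. Our network result is for the linearized lossless model, and we have not treated hard limits on power or ramp rate. The exact value of $\rho_1(N,T)$ for $N\ge2$ and the sharp constant in Theorem II.1(ii) remain open.
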